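# LINEAR MATRIX FAMILIES ON WHICH POSITIVE DEFINITENESS ENSURES CONVERGENCE OF THE SAA METHOD FOR STOCHASTIC EXTENDED VERTICAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Symmetric positive definite blocks do not by themselves make the sample average approximation (SAA) method converge for a stochastic extended vertical linear complementarity problem. We ask on which linear families of symmetric $n\times n$ matrices, containing the identity, they do. With at least two random blocks, such a family must have a polyhedral positive semidefinite cone and dimension at most $n$. We classify these families completely when they contain the all-ones matrix and are closed under squaring, which covers every family defined by permutation symmetry. With three or more random blocks, exactly the hierarchical families occur. With two random blocks there is one further building block, given by the Hadamard matrix of order four. For hierarchical families without this block and with uniformly bounded spectra, we also prove an error bound whose constant depends only on the spectral bounds and the number of levels.

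**AMS Subject Classification:** 90C33, 90C15, 15B48

**Key Words:** sample average approximation, extended vertical linear complementarity problem, row $\mathcal W$-property, spectrahedral cone, read-once function

## 1. Introduction

The stochastic extended vertical linear complementarity problem (SEVLCP) with $k$ random blocks asks for $x\in\mathbb R^n$ such that

$$\min\{\mathbb E[M_1(\xi)]x+\mathbb E[q_1(\xi)],\ \dots,\ \mathbb E[M_k(\xi)]x+\mathbb E[q_k(\xi)],\ x\}=0. \tag{1}$$

The minimum is componentwise, the $M_l(\xi)$ are symmetric matrices, and all data are integrable. Let $\widehat M_l^N$ and $\widehat q_l^N$ be the averages of the data over an iid sample $\xi^1,\dots,\xi^N$. The sample average approximation (SAA) of (1) is

$$\min\{\widehat M_1^Nx+\widehat q_1^N,\ \dots,\ \widehat M_k^Nx+\widehat q_k^N,\ x\}=0. \tag{2}$$

See [4, 11] for the deterministic problem, [5, 10] for the SAA method, and [15] for a regularized SAA method for the SEVLCP.

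Zhang, Shan and Chi [16, Theorem 3] state that, for $k=2$ and almost surely positive definite blocks, every solution of (1) is almost surely a limit of solutions of (2). The statement needs a further hypothesis. Let $\xi$ be uniform on $[-1,1]$, with sample mean $\eta_N$, and take

$$M_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\quad M_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\quad q_1=\begin{pmatrix}\xi\\0\end{pmatrix},\quad q_2=0 .$$

Adding the first row of the first block to the second row of the second shows that a solution of (2) satisfies $x\ge0$ and $x_1+x_2\le\eta_N$. Thus (2) has no solution when $\eta_N<0$, although (1) has the unique solution $0$. The proof in [16] takes the generalized Jacobian to be the convex hull of the blocks, whereas the minimum can select a different block in each row.

Random matrices in a model usually have a fixed linear pattern, which averaging preserves. It is therefore natural to ask for which patterns the statement of [16] is true. A *family* is a linear space $\mathcal L$ of symmetric $n\times n$ matrices containing the identity $I$. Its positive semidefinite and positive definite members form the cones $\mathcal L_+$ and $\mathcal L_{++}$.

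**Definition 1.** A family $\mathcal L$ is *$k$-admissible* if the following holds whenever $M_1(\xi),\dots,M_k(\xi)\in\mathcal L_{++}$ almost surely and $\bar x$ solves (1): with probability one, (2) has solutions $x_N$ for all large $N$ such that $x_N\to\bar x$.

The question is closely tied to the *row $\mathcal W$-property*. A tuple $(A_0,\dots,A_k)$ has this property if for every $x\ne0$ there is an $i$ such that $(A_0x)_i,\dots,(A_kx)_i$ are all positive or all negative. A *representative* of the tuple is a matrix whose $i$th row is, for each $i$, the $i$th row of some $A_l$. By results of Gowda and Sznajder [4, 11], the property is equivalent to each of the following statements:

- The determinants of all representatives are nonzero and have the same sign.
- The equation $\min_l\{A_lx+q_l\}=0$ has a unique solution for all $q_0,\dots,q_k$.

These criteria test one tuple at a time. The explicit sufficient conditions in [13, 14] are diagonal dominance and a spectral radius condition. Both force the blocks to be $H$-matrices, so they already exclude $I+J$ for $n\ge3$, where $J$ is the all-ones matrix.

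For $k\ge2$ we prove that a $k$-admissible family has a polyhedral cone $\mathcal L_+$ and dimension at most $n$ (Theorem 4). We then determine all $k$-admissible families that contain $J$ and are closed under squaring (Theorem 9). The answer is the same for all $k\ge3$, and it is different for $k=2$. To our knowledge this question has not been studied before. Two ingredients come from other work: the description of the facets of a spectrahedral cone [1, 8], and the characterization of read-once Boolean functions [6, 7].

Section 2 contains these results and an error bound. Section 3 applies them to familiar matrix patterns.

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of $S\subseteq[n]$. The space of zero-sum vectors supported on $S$ is $Z_S$, and $Z=Z_{[n]}$. For a partition $\pi$ of $S$, the space $H(\pi)$ consists of the vectors of $Z_S$ that are constant on each class.

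**Definition 2.** A *hierarchy* $T$ is a rooted tree of subsets of $[n]$. Its root is $[n]$, its leaves are the singletons, and the children of each inner node $u$ form a partition of $u$ with at least two classes. Let $H_u$ be the space $H(\cdot)$ of this partition.

A node with exactly four children of equal size may be *marked*. Its space $H_u$ is then split into three lines, spanned by the vectors whose values on the children are

$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1). \tag{3}$$

The line $\mathbb R\mathbf 1$, the spaces $H_u$ of the unmarked inner nodes, and the lines of the marked nodes decompose $\mathbb R^n$ orthogonally. The matrices that act as a scalar on each of these subspaces form a family, denoted by $\mathcal A(T)$.

Without marked nodes these matrices are classical. They are the martingale transforms of the tree, closely related to the filtered matrices of [2], and they include the covariance matrices of balanced nested designs.

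## 2. Main Results

Throughout this section $k\ge2$. The following assumption is used only where it is stated.

**Assumption 1.** $J\in\mathcal L$, and $A^2\in\mathcal L$ for all $A\in\mathcal L$.

Spaces closed under squaring are the quadratic subspaces of Seely [9]. For every permutation group on $[n]$, the invariant symmetric matrices satisfy Assumption 1.

We first translate admissibility into a matrix property.

**Lemma 3.** *A family $\mathcal L$ is $k$-admissible if and only if $(I,A_1,\dots,A_k)$ has the row $\mathcal W$-property for all $A_1,\dots,A_k\in\mathcal L_{++}$. If $\mathcal L$ is not $k$-admissible, convergence fails almost surely at an isolated solution of some problem with deterministic blocks in $\mathcal L_{++}$.*

*Proof.* Suppose that the matrix property holds. Expectations and averages stay in $\mathcal L_{++}$, so (1) and (2) have unique solutions. The solution $x_N$ satisfies a linear system formed from one of finitely many selections of rows. Almost surely each of these systems converges to a nonsingular one. Hence $x_N$ is bounded. Its cluster points solve (1), so $x_N\to\bar x$.

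Suppose that the property fails. Then some representative of some tuple has a negative determinant. Otherwise we could write $A_l=A_l'+\varepsilon I$ with $A_l'\in\mathcal L_{++}$ and $\varepsilon>0$, and expansion by rows would make every representative determinant positive. These determinants are polynomials on $\mathcal L^k$ with value $1$ at $(I,\dots,I)$. After a small perturbation, one is still negative and none vanishes.

Starting from $I$, replace one row at a time. This gives representatives $R,R'$ with $\det R>0>\det R'$ that differ only in row $i$. This row is taken from $I$ in $R$ and from some $A_l$ in $R'$.

Put $\bar x_j=0$ if row $j$ of $R$ is taken from $I$, and $\bar x_j=1$ otherwise. Choose $q_1,\dots,q_k$ so that $(A_s\bar x+q_s)_j$ is $0$ if row $j$ of $R'$ is taken from $A_s$, and is $1$ otherwise. Add to entry $i$ of $q_l$ a variable $\xi$ uniform on $[-1,1]$. In a fixed neighborhood of $\bar x$, problem (2) reads

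$$x=\bar x+tR^{-1}e_i,\qquad \min\{t,\ \gamma t+\eta_N\}=0,\qquad \gamma=\det R'/\det R<0 .$$

With $\eta_N$ replaced by $0$, the only solution is $t=0$. When $\eta_N<0$ there is no solution, and almost surely this happens infinitely often. □

**Theorem 4.** *Let $\mathcal L$ be $k$-admissible, $k\ge2$. Then $\mathcal L$ has orthonormal common eigenvectors $v_1,\dots,v_r$ such that*

$$\mathcal L_+=\{A\in\mathcal L:\ v_j^TAv_j\ge0,\ j=1,\dots,r\}.$$

*In particular, $\mathcal L_+$ is polyhedral and $\dim\mathcal L\le n$. If $\dim\mathcal L=n$, or if $\mathcal L$ is closed under squaring, then $\mathcal L$ is a commutative algebra.*

*Proof.* For $A,B\in\mathcal L_{++}$, the representatives of $(A,B)$ have positive determinants by Lemma 3. Multiplying them on the right by $A^{-1}$ shows that the principal minors of $BA^{-1}$ are positive.

Now let $A\in\mathcal L_+$, and let $Q=Q(A)$ be the orthogonal projector onto $\ker A$. Since $\varepsilon(A+\varepsilon I)^{-1}\to Q$ as $\varepsilon\downarrow0$, the principal minors of $BQ$ are nonnegative for all $B\in\mathcal L_{++}$.

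Take $X\in\mathcal L$ with $QXQ=0$, and put $Y=XQ$. For any real $t$, the form $I+tX$ is positive definite on $\ker A$. Hence $B=cA+I+tX\in\mathcal L_{++}$ for large $c$. So $BQ=Q+tY$ has nonnegative principal minors for all $t$. This gives $Y_{ii}=0$ and, for $i\ne j$,

$$Q_{ii}Q_{jj}-(Q_{ij}+tY_{ij})(Q_{ij}+tY_{ji})\ge0\qquad\text{for all }t\in\mathbb R .$$

Thus $Y_{ij}Y_{ji}\le0$. These products sum to $\operatorname{tr}Y^2=0$, so they all vanish. The coefficient $Q_{ij}(Y_{ij}+Y_{ji})$ must then vanish too. Therefore

$$Q_{ij}\ne0\ \Longrightarrow\ (XQ)_{ij}=0. \tag{4}$$

The map $A\mapsto Q(A)$ is semialgebraic. By $C^1$ cell decomposition [3, Chapter 7], $\mathcal L_+$ is a finite union of connected $C^1$ manifolds, on each of which $Q$ is $C^1$ and has a constant zero pattern.

Along a $C^1$ curve in one of these manifolds, differentiating $AQ=0$ gives $\dot AQ=-A\dot Q$. Hence $Q\dot AQ=0$, and (4) applies to $X=\dot A$. Also $\dot Q_{ij}=0$ wherever $Q_{ij}=0$. Consequently

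$$\operatorname{tr}(\dot QA\dot Q)=-\sum_{i,j}\dot Q_{ij}(\dot AQ)_{ij}=0 .$$

As $A$ is positive semidefinite, $A\dot Q=0$, that is, $\dot Q=Q\dot Q$. Transposing gives $\dot Q=\dot QQ$. Differentiating $Q^2=Q$ now gives $\dot Q=2\dot Q$, so $Q$ is constant on each manifold.

Thus the members of $\mathcal L_+$ have only finitely many kernels. If $A,B\in\mathcal L_+$ have the same kernel, then $A\pm\varepsilon B\in\mathcal L_+$ for small $\varepsilon$. So distinct extreme rays have distinct kernels, and the closed pointed cone $\mathcal L_+$ is polyhedral.

The next step is the argument of [1, 8]. Let $A$ lie in the relative interior of a facet, and let $v\in\ker A$ be a unit vector. For $B$ in the facet we have $A-\varepsilon B\in\mathcal L_+$ for small $\varepsilon>0$, so $Bv=0$. The facet and $I$ span $\mathcal L$. Hence $v$ is a common eigenvector, and $v^TBv\ge0$ is the inequality of the facet. Different facets give different eigenvalue functionals, and therefore orthogonal vectors.

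Since $\mathcal L_+$ contains no line, the map $A\mapsto(v_j^TAv_j)_j$ is injective on $\mathcal L$. So $\dim\mathcal L\le r\le n$. If $\dim\mathcal L=n$, then $\mathcal L$ consists of all matrices diagonal in the basis $(v_j)$.

If $\mathcal L$ is closed under squaring, then for $A,B\in\mathcal L$ it contains $AB+BA$, and hence $ABA$. It therefore contains

$$(AB-BA)^2=A(BAB)+(BAB)A-AB^2A-BA^2B .$$

This matrix annihilates every $v_j$, so it is zero. As $AB-BA$ is skew-symmetric, we get $AB=BA\in\mathcal L$. □

Under Assumption 1, an admissible family is therefore spanned by $J$ and the projectors onto its joint eigenspaces in $Z$. This leads us to study orthogonal decompositions $Z=V_1\oplus\dots\oplus V_m$, with zero summands allowed. For $K\subseteq[m]$ put $V_K=\bigoplus_{a\in K}V_a$. Consider the following sign property.

**$(S_k)$** If $K_1,\dots,K_k$ partition $[m]$, with empty parts allowed, and $f_l\in V_{K_l}$ are not all zero, then at some index $i$ the numbers $f_1(i),\dots,f_k(i)$ are nonnegative and not all zero.

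Clearly $(S_k)$ implies $(S_j)$ for $j\le k$. If $Z_S=\bigoplus_a(V_a\cap Z_S)$ for some $S\subseteq[n]$, then this decomposition inherits $(S_k)$ on the index set $S$.

**Lemma 5.** *If $\mathcal L$ is $k$-admissible and satisfies Assumption 1, its joint eigenspaces in $Z$ satisfy $(S_k)$.*

*Proof.* Let $P_0=J/n$, and let $P_l\in\mathcal L$ be the projector onto $V_{K_l}$. Put $A_l=P_l+\varepsilon I$ with $\varepsilon>0$. Apply Lemma 3 to the matrices $A_lA_0^{-1}\in\mathcal L_{++}$, multiply on the right by $A_0$, and let $\varepsilon\downarrow0$. It follows that all representatives of $(P_0,\dots,P_k)$ have nonnegative determinants.

Let $R(c)$ be the matrix with $i$th row $\sum_{l=0}^kc_{il}e_i^TP_l$. Then $\det R(c)$ is a polynomial in $c$ with nonnegative coefficients.

Suppose that $f_1,\dots,f_k$ violate $(S_k)$. At each $i$, either all $f_l(i)$ vanish or one is negative, and the latter happens at some $i_0$. We can therefore choose $c_{il}\ge1$ for $l\ge1$, $c_{i0}\ge0$ and $c_{i_00}\ge1$ such that

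$$c_{i0}+\sum_{l\ge1}c_{il}f_l(i)=0\qquad\text{for all }i .$$

Then $R(c)$ annihilates the nonzero vector $\mathbf 1+\sum_lf_l$.

On the other hand, lower $c_{i_00}$ and all $c_{il}$ with $l\ge1$ to $1$, and lower the other $c_{i0}$ to $0$. The determinant does not increase. It becomes a principal minor of order $n-1$ of $I-J/n$, which equals $1/n$. So $\det R(c)>0$, a contradiction. □

Regard a monotone Boolean function $\varphi$ as a function of subsets of $[n]$. A *minterm* is a minimal $S$ with $\varphi(S)=1$. A *maxterm* is a minimal $S$ with $\varphi(S^c)=0$. We use the following theorem of Gurvich [6] and of Karchmer, Linial, Newman, Saks and Wigderson [7].

> If $\varphi$ depends on all its variables and every minterm meets every maxterm in exactly one element, then $\varphi$ has an AND/OR formula in which each variable occurs once.

**Lemma 6.** *Let $n\ge2$, let $Z=V\oplus V'$ satisfy $(S_2)$, and let $p$ be $n$ times the projector onto $V$. There are a partition $\pi$ of $[n]$ with at least two classes and a number $\rho\in\{0,1\}$ such that, for $i\ne j$,*

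$$p(i,j)=-\rho\ \text{ if }\pi\text{ separates }i,j,\qquad p(i,j)\notin[-1,0]\ \text{ otherwise}. \tag{5}$$

*Moreover, $H(\pi)\subseteq V$ if $\rho=1$, and $H(\pi)\subseteq V'$ if $\rho=0$.*

*Proof.* Consider the polytopes $\Delta=(\mathbf 1+V)\cap\mathbb R^n_+$ and $\Delta'=(\mathbf 1+V')\cap\mathbb R^n_+$. Their vertices are their points of minimal support, and

$$c^Tc'=n\qquad(c\in\Delta,\ c'\in\Delta'). \tag{6}$$

Put $\varphi(S)=1$ if $S$ contains the support of a point of $\Delta$, and $\varphi(S)=0$ otherwise.

We claim that $\varphi(S)=0$ if and only if $S^c$ contains the support of a point of $\Delta'$. The "if" part follows from (6). If $\varphi(S)=0$, no nonzero nonnegative vector supported on $S$ is orthogonal to $V'$. By Gordan's theorem, some $g\in V'$ is negative on $S$. If $S^c$ contained no support from $\Delta'$, some $f\in V$ would likewise be negative on $S^c$. This contradicts $(S_2)$ and proves the claim.

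Thus the minterms and maxterms are the supports of the vertices of $\Delta$ and $\Delta'$, respectively. Since $\mathbf 1\in\Delta$, every variable occurs in a minterm.

Let $\alpha_i$ and $\alpha_i'$ be the maxima of the $i$th coordinate on $\Delta$ and $\Delta'$. By (6), $\alpha_i\alpha_i'\le n$. Let $c$ be a vertex of $\Delta$ with support $S\ni i$. Since $\varphi(S\setminus\{i\})=0$, some $c'\in\Delta'$ vanishes on $S\setminus\{i\}$, and then $c_ic_i'=n$. Hence $c_i=\alpha_i$ and $\alpha_i\alpha_i'=n$. The same argument applies to $\Delta'$. For vertices with supports $S$ and $S'$, equation (6) now reads $n|S\cap S'|=n$.

So $\varphi$ has a read-once formula. Its top gate splits $[n]$ into nonempty sets $C$ and $D$. If the gate is OR, each minterm lies in $C$ or in $D$. If it is AND, each maxterm does. The two cases are symmetric in $V$ and $V'$, so consider the first.

The vertices of $\Delta$ span $\mathbb R\mathbf 1\oplus V$. This space is therefore invariant under entrywise multiplication by $\mathbf 1_C$, and so is its orthogonal complement $V'$. It follows that

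$$V=H(\{C,D\})\oplus(V\cap Z_C)\oplus(V\cap Z_D),\qquad V'=(V'\cap Z_C)\oplus(V'\cap Z_D).$$

The decompositions of $Z_C$ and $Z_D$ inherit $(S_2)$. By induction we obtain a hierarchy without marked nodes in which each $H_u$ lies in $V$ or in $V'$. Call that space the *owner* of $u$. Merge each inner node into its parent whenever they have the same owner, so that owners alternate. Let $\pi$ consist of the children of the root, and let $\rho=1$ exactly when $V$ owns the root.

The $(i,j)$ entry of the projector onto $H_u$ is $1/|w|-1/|u|>0$ if $i,j$ lie in the same child $w$ of $u$. It is $-1/|u|$ if they lie in different children, and $0$ otherwise. This proves the first half of (5).

For the second half, the lowest node $u$ containing $i$ and $j$ is not the root. The space that does not own $u$ owns its parent, so its projector has a positive $(i,j)$ entry. The entries of the two projectors sum to $-1/n$, so the other entry is less than $-1/n$. □

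In the next two lemmas, $n\ge2$ and $Z=V_1\oplus\dots\oplus V_m$ satisfies $(S_2)$. Applying Lemma 6 to $V_K$ and $V_{K^c}$ gives $p_K$, $\pi_K$ and $\rho_K$. By (5) these are uniquely determined, and

$$\pi_{K^c}=\pi_K,\qquad\rho_{K^c}=1-\rho_K,\qquad\rho_{[m]}=1 .$$

A partition *joins* two indices if they lie in the same class.

**Lemma 7.** *Let $K_1,K_2,K_3$ partition $[m]$, with empty parts allowed. Write $p_t,\pi_t,\rho_t$ for the data of $K_t$. Then one of the following holds.*

*(a) $\rho_1+\rho_2+\rho_3=1$, and any two classes of $\pi_1,\pi_2,\pi_3$ are nested or disjoint.*

*(b) $\rho_1=\rho_2=\rho_3=1$, and there are $\pm1$ vectors $\chi_t\in V_{K_t}$ such that $\pi_t$ consists of the level sets of $\chi_t$, and $\chi_3=\chi_1\chi_2$ entrywise.*

*Proof.* Put $\sigma=\rho_1+\rho_2+\rho_3$. Off the diagonal, $p_1+p_2+p_3=-1$. With (5), this gives two facts about a pair of distinct indices.

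- If no partition joins the pair, then $\sigma=1$.
- If only $\pi_t$ joins it, then $\rho_s=1$ for both $s\ne t$, because $p_t=-1+\sum_{s\ne t}\rho_s$ must lie outside $[-1,0]$.

Suppose that $\sigma\le1$. Then no pair is joined by exactly one partition. If $C\in\pi_1$ and $D\in\pi_2$ were neither nested nor disjoint, we could take $i\in C\setminus D$, $j\in C\cap D$ and $j'\in D\setminus C$. Then $\pi_3$ would join $i$ to $j$ and $j$ to $j'$. The pair $i,j'$ would be joined by $\pi_3$ alone, which is impossible. The same argument applies to any two of the partitions.

So all classes are nested or disjoint, and the maximal ones partition $[n]$ into proper subsets. Some pair is therefore joined by no partition. Hence $\sigma=1$, and (a) holds.

Suppose that $\sigma\ge2$, say $\rho_1=\rho_2=1$. Then $H(\pi_1)\perp H(\pi_2)$, which means

$$|C\cap D|=|C||D|/n>0\qquad(C\in\pi_1,\ D\in\pi_2).$$

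Every pair separated by both $\pi_1$ and $\pi_2$ is joined by $\pi_3$. If $\pi_1$ or $\pi_2$ had at least three classes, these pairs would form a connected graph on $[n]$, and $\pi_3$ would have only one class.

So $\pi_1$ and $\pi_2$ are given by $\pm1$ vectors $\chi_1$ and $\chi_2$. The graph then has two components, the level sets of $\chi_3=\chi_1\chi_2$, and these must form $\pi_3$. Some pair is joined by $\pi_1$ alone, so $\rho_3=1$.

The spaces $H(\pi_t)$ are thus pairwise orthogonal. Hence the mean of each $\chi_t$ is the product of the other two means. All three means lie in $(-1,1)$, so they vanish, and $\chi_t\in H(\pi_t)\subseteq V_{K_t}$. □

**Lemma 8.** *There is a partition $\pi$ of $[n]$ with at least two classes such that $Z_C=\bigoplus_a(V_a\cap Z_C)$ for every $C\in\pi$, and one of the following holds.*

*(a) $H(\pi)\subseteq V_a$ for some $a$.*

*(b) $\pi$ has four classes of equal size, and the vectors (3) lie in three different spaces $V_a$.*

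*Under $(S_3)$, case (b) cannot occur.*

*Proof.* Write $p_a,\pi_a,\rho_a$ for the data of $\{a\}$, and put $O=\{a:\rho_a=1\}$. The sum in Lemma 7 is always odd. Hence $\rho_{K\cup K'}\equiv\rho_K+\rho_{K'}\pmod2$ for disjoint $K,K'$. Thus $\rho_K\equiv|K\cap O|\pmod 2$, and $|O|$ is odd.

Suppose that $O=\{a\}$. By Lemma 7(a), the classes of all $\pi_b$ with $b\ne a$ are nested or disjoint. Let $\pi$ consist of the maximal ones, or of the singletons if $m=1$. Between different classes of $\pi$, we have $p_b=0$ for $b\ne a$, and hence $p_a=-1$. Since $p_b\mathbf 1=0$, it follows that $p_b\mathbf 1_C=0$ for $C\in\pi$ and $b\ne a$. So $H(\pi)\subseteq V_a$.

Suppose that $|O|\ge3$, and take distinct $a,b,c\in O$. By Lemma 7(b), their partitions are given by $\pm1$ vectors $\chi_a\in V_a$, $\chi_b\in V_b$ and $\chi_c\in V_c$. Also $\pi_{\{a,b\}}$ is given by $\chi_a\chi_b$, and $\rho_{\{a,b\}}=0$.

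If $K$ is disjoint from $\{a,b\}$ and $\rho_K=0$, then

$$\pi_K\text{ refines }\pi_{\{a,b\}}. \tag{7}$$

Indeed, by Lemma 7(a), a class of $\pi_K$ meeting both classes of $\pi_{\{a,b\}}$ would contain both.

Apply (7) to $K=[m]\setminus\{a,b,c\}$. Between the two classes of $\pi_{\{a,b\}}$, we obtain $p_c=-1-p_{\{a,b\}}-p_K=-1$. By (5), $\pi_c=\pi_{\{a,b\}}$, so $\chi_c=\pm\chi_a\chi_b$. This determines $c$, and hence $O=\{a,b,c\}$.

Let $\pi$ be the common refinement of $\pi_a$ and $\pi_b$. Its four classes have equal size, because $\chi_a,\chi_b,\chi_c$ have zero sum. By (7) and symmetry, $p_d$ vanishes between different classes when $d\notin O$. Between two given classes, two of $p_a,p_b,p_c$ equal $-1$, so the third equals $1$.

In both cases, every $p_d$ is constant on $C\times D$ for distinct $C,D\in\pi$. So $p_d$ maps $Z_C$ into itself, and $Z_C$ decomposes as claimed.

Finally, the vectors $-\chi_a$, $-\chi_b$ and $-\chi_a\chi_b$ have entrywise product $-1$. Thus case (b) violates $(S_3)$. □

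We can now give the classification.

**Theorem 9.** *Let $\mathcal L$ be a family satisfying Assumption 1.*

*(i) $\mathcal L$ is $2$-admissible if and only if $\mathcal L\subseteq\mathcal A(T)$ for some hierarchy $T$.*

*(ii) For each $k\ge3$, $\mathcal L$ is $k$-admissible if and only if $\mathcal L\subseteq\mathcal A(T)$ for some hierarchy $T$ without marked nodes.*

*If $T$ has a marked node, then $\mathcal A(T)$ is $2$-admissible but not $3$-admissible.*

*Proof. Necessity.* By Theorem 4 and Lemma 5, $\mathcal L$ is a commutative algebra whose joint eigenspaces in $Z$ satisfy $(S_k)$. Take the partition of Lemma 8 as the children of the root, and mark the root in case (b). Repeat inside each child that is not a singleton, where $(S_k)$ is inherited. Every subspace in Definition 2 then lies in a joint eigenspace, so $\mathcal L\subseteq\mathcal A(T)$. For $k\ge3$ no node is marked.

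*Sufficiency.* Let $A_0=I$, let $A_1,\dots,A_k\in\mathcal A(T)$ be positive definite, and let $x\ne0$. Write $y_l(u)$ for the mean of $A_lx$ over a node $u$. Call $u$ *good* if $y_0(u),\dots,y_k(u)$ are all positive or all negative. By Lemma 3, we need a good leaf.

If $\mathbf 1^Tx\ne0$, the root is good. Otherwise choose a node $u_0$, as close to the root as possible, such that $x$ has a nonzero component in $H_{u_0}$. Then all $y_l(u_0)$ vanish. It suffices to show that an inner node $u$ has a good child whenever $u$ is good or $u=u_0$.

Let $d(w)$ be the value on the child $w$ of the $H_u$-component of $x$. If $u$ is unmarked and $a_l(u)>0$ is the eigenvalue of $A_l$ on $H_u$, then

$$y_l(w)=y_l(u)+a_l(u)\,d(w),\qquad \sum_w|w|\,d(w)=0. \tag{8}$$

For good $u$, choose a child on which $d$ is zero or has the sign of the $y_l(u)$. For $u=u_0$, choose a child with $d(w)\ne0$. In either case that child is good.

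Now let $u$ be marked, so that $k=2$. Let $s\in\{0,\pm1\}$ be the common sign of the $y_l(u)$, and put $z=s\mathbf 1+d\in\mathbb R^4\setminus\{0\}$. Then $(y_l(w))_w=B_lz$ for the following positive definite $4\times4$ matrix $B_l$. On the vectors (3) it has the same eigenvalues as $A_l$. On $\mathbf 1$ it has eigenvalue $|y_l(u)|$, or $1$ if $s=0$. So it is enough to prove the row $\mathcal W$-property of $(B_0,B_1,B_2)$.

A representative takes four rows from three matrices, so some $B_l$ supplies at least two rows. After multiplication on the right by $B_l^{-1}$, its determinant has the form

$$C_{ii}C'_{jj}-C_{ij}C'_{ji},\qquad i\ne j .$$

Here $C$ and $C'$ are positive definite and are diagonalized by $\mathbf 1$ and the vectors (3). Each therefore has a constant diagonal, which strictly exceeds the absolute value of every other entry. Hence the determinant is positive.

For the last assertion, note that $\mathcal A(T)$ satisfies Assumption 1. At a marked node, the negatives of the vectors (3) lie in different joint eigenspaces and violate $(S_3)$. By Lemma 5, $\mathcal A(T)$ is not $3$-admissible. □

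For families of the largest possible dimension, closure under squaring need not be assumed.

**Corollary 10.** *The $2$-admissible families of dimension $n$ that contain $J$ are exactly the families $\mathcal A(T)$ in which every unmarked inner node has two children.*

*Proof.* By Theorem 4, such a family satisfies Assumption 1, so Theorem 9 applies. Moreover $\dim\mathcal A(T)\le n$, with equality exactly when all subspaces in Definition 2 are lines. □

Relation (8) also gives a bound for finite samples.

**Theorem 11.** *Let $T$ have height $h$ and no marked nodes. Suppose that almost surely every $M_l(\xi)$ lies in $\mathcal A(T)$ and has its eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda\le1\le\Lambda$. Then the unique solutions of (1) and (2) satisfy, almost surely for every $N$,*

$$\|x_N-\bar x\|_\infty\le\Big(1+\frac\Lambda\lambda\Big)^{h+1}\max_{1\le l\le k}\big\|(\widehat M_l^N-\mathbb E[M_l])\bar x+\widehat q_l^N-\mathbb E[q_l]\big\|_\infty .$$

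*Proof.* Let $\delta$ be the maximum on the right. Put $\kappa=\Lambda/\lambda$, $x=x_N-\bar x$, $A_0=I$ and $A_l=\widehat M_l^N$, and use the notation of (8). The left side of (2) is zero at $x_N$ and has maximum norm at most $\delta$ at $\bar x$. Hence, at every leaf $u$,

$$\min_ly_l(u)\le\delta,\qquad\max_ly_l(u)\ge-\delta. \tag{9}$$

Each inner node has a child with $d\ge0$ and a child with $d\le0$. By (8), the inequalities (9) pass upward to all nodes.

Put $\beta(u)=\delta+\max_l|y_l(u)|$. For a child $w$ of $u$, (8) and (9) give $\lambda|d(w)|\le\beta(u)$. Hence $\beta(w)\le(1+\kappa)\beta(u)$.

At the root, $y_l$ is an eigenvalue of $A_l$ times the mean of $x$. So (9) gives $\beta\le(1+\kappa)\delta$ there. Therefore $|x_i|\le\beta(\{i\})\le(1+\kappa)^{h+1}\delta$. □

Suppose in addition that each coordinate of $M_l(\xi)\bar x+q_l(\xi)$ differs from its mean by at most $b$. Hoeffding's inequality then gives

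$$\mathrm P(\|x_N-\bar x\|_\infty>\varepsilon)\le2kn\exp\Big(-\frac{N\varepsilon^2}{2b^2(1+\Lambda/\lambda)^{2h+2}}\Big).$$

## 3. Numerical Test

The calculations in this section are exact and use no simulation. The first example shows that even commuting blocks with a transitive symmetry are not enough.

**Example 1.** Let $n=5$. Let $M_1$ be the circulant matrix with first row $(3,1,-2,-2,1)$, and let $M_2=I+2J$. The eigenvalues of $M_1$ are $1$ and $(7\pm3\sqrt5)/2$, and those of $M_2$ are $1$ and $11$. With $\xi$ uniform on $[-1,1]$, take

$$q_1=(0,-1,2,2,-1)^T,\qquad q_2=(\xi-4,0,0,0,0)^T .$$

At $\bar x=(0,1,0,0,1)^T$ the two expected blocks take the values $(2,0,1,1,0)^T$ and $(0,5,4,4,5)^T$. Near $\bar x$, problem (2) reduces to

$$x=(t,1-t,0,0,1-t)^T,\qquad\min\{t,\ \eta_N-t\}=0 .$$

Thus $\bar x$ is an isolated solution of (1). For every $N$, with probability $1/2$ there is no SAA solution nearby.

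**Example 2.** Table 1 settles several common patterns. An $a\times b$ layout, with $a,b\ge2$, is the family invariant under the row and column permutations of an $a\times b$ array of indices.

Table 1: Admissibility of some families

| Family | $k=2$ | $k\ge3$ |
|---|---|---|
| $\operatorname{span}\{I,A\}$, $A$ symmetric | yes | yes |
| Symmetric Toeplitz, $n\ge3$ | no | no |
| Symmetric circulant, $n\le4$ | yes | yes |
| Symmetric circulant, $n\ge5$ | no | no |
| $2\times2$ layout | yes | no |
| $a\times b$ layout, $ab>4$ | no | no |

In $\operatorname{span}\{I,A\}$, any finite set of positive definite members consists of nonnegative combinations of two commuting positive definite members $B$ and $C$. For $x\ne0$ we have $x^TBCx>0$, so $(Bx)_i(Cx)_i>0$ for some $i$. Lemma 3 applies.

The Toeplitz family has dimension $n$. For $n\ge3$, its member $J$ does not commute with the adjacency matrix of the path. Theorem 4 therefore excludes it.

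The circulant family is $\operatorname{span}\{I,J\}$ for $n\le3$. For $n=4$ it comes from the hierarchy with nodes $\{1,3\}$ and $\{2,4\}$. The $2\times2$ layout is a single marked node.

For the two remaining rows, suppose that a generic member of the family lay in some $\mathcal A(T)$. Two indices in one child of the root would have equal entries against every index outside that child.

- On a cycle, two points are equidistant from at most two points. A child with two points would thus have at least $n-2\ge3$ points, all equidistant from an outside point. This is impossible.
- In a layout, a child containing two cells of a row contains both their columns, and likewise with rows and columns exchanged. A child containing $(i,j)$ and $(i',j')$ also contains $(i,j')$. So a child with two cells would be the whole array.

All children of the root are therefore singletons. Since $n>4$, the root is unmarked and all off-diagonal entries are equal, a contradiction. Theorem 9 excludes both families.

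For general families, Theorem 4 is only a necessary condition, and we do not have a classification. Admissible families need not even be commutative. With $s=a+b+c$, the matrices

$$\operatorname{diag}(a,b,c)\oplus\frac1{12}\begin{pmatrix}4s+a-b&a-c\\a-c&4s\end{pmatrix}$$

form a noncommutative family whose positive definite members are strictly diagonally dominant. Taking an index that maximizes $|x_i|$ verifies the row $\mathcal W$-property, so this family is $k$-admissible for every $k$.

## References

[1] A. Bhardwaj, P. Rostalski, R. Sanyal, Deciding polyhedrality of spectrahedra, *SIAM J. Optim.*, **25** (2015), 1873-1884.

[2] C. Dellacherie, S. Martínez, J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*, Lecture Notes in Mathematics 2118, Springer, 2014.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[4] M.S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **15** (1994), 779-795.

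[5] G. Gürkan, A.Y. Özge, S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.*, **84** (1999), 313-333.

[6] V.A. Gurvich, On repetition-free Boolean functions, *Uspekhi Mat. Nauk*, **32** (1977), 183-184.

[7] M. Karchmer, N. Linial, I. Newman, M. Saks, A. Wigderson, Combinatorial characterization of read-once formulae, *Discrete Math.*, **114** (1993), 275-282.

[8] M.V. Ramana, Polyhedra, spectrahedra, and semidefinite programming, in *Topics in Semidefinite and Interior-Point Methods*, Fields Inst. Commun. 18, AMS, 1998, 27-38.

[9] J. Seely, Quadratic subspaces and completeness, *Ann. Math. Statist.*, **42** (1971), 710-721.

[10] A. Shapiro, D. Dentcheva, A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[11] R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.*, **223/224** (1995), 695-715.

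[12] S. Wu, H. Wang, New error bounds for the extended vertical LCP, arXiv:2202.13036, 2022.

[13] S. Wu, W. Li, H. Wang, The perturbation bound of the extended vertical linear complementarity problem, arXiv:2210.01268, 2022. See also [12, Theorems 3.2 and 3.3].

[14] C. Zhang, X. Chen, N. Xiu, Global error bounds for the extended vertical LCP, *Comput. Optim. Appl.*, **42** (2009), 335-352.

[15] J. Zhang, S. He, Q. Wang, A SAA nonlinear regularization method for a stochastic extended vertical linear complementarity problem, *Appl. Math. Comput.*, **232** (2014), 888-897.

[16] J. Zhang, W.-B. Shan, H.-Y. Chi, Convergence analysis of SAA method for a stochastic extended vertical linear complementarity problem, *Int. J. Pure Appl. Math.*, **114** (2017), 603-609.
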